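# Performative Stability of Maximum Margin Retraining: Matérn versus Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel support vector machines have been proposed as a way to carry performative prediction over to nonlinear data. The existing guarantee treats all kernels alike, because it assumes a sensitivity bound that already involves the retrained model. In this paper, we ask whether the kernel itself decides if retraining converges. We study agents who take a step of size $d$ against the gradient of the deployed score. For a Matérn kernel of smoothness at least $5/2$ and all $d$ below a threshold independent of the data, retraining converges to a unique stable model at rate $2/e+O(d)$. This holds although the hinge loss is nonsmooth and the retraining map can have an arbitrarily large Lipschitz constant. The constant $2/e$ is optimal over the Matérn family. For the Gaussian kernel no such threshold exists: arbitrarily weak responses can produce several stable models, or an attracting cycle. On bounded data, these failures are smaller than every power of $d$.

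**Keywords:** Performative Prediction, Performative Stability, Repeated Risk Minimization, Kernel Methods

## 1. Introduction

In performative prediction [1], deploying a model $\theta$ changes the data distribution to $\mathcal D(\theta)$. For example, companies scored for bankruptcy risk may adjust their accounts to lower their scores. The learner usually reacts by repeated risk minimization (RRM), refitting the model to the data it induced. The fixed points of this procedure are called performatively stable.

The standard convergence theorem for RRM requires a smooth, strongly convex loss and a small Wasserstein sensitivity. Without smoothness, RRM can diverge under arbitrarily weak feedback [1, Proposition 3.6]. Later analyses of nonlinear models use $\chi^2$ sensitivity [2, 3], or keep smoothness and reach approximately stationary points [4]. Recent work handles strong feedback by randomizing over models [5, 6], or by assuming an affine retraining map [7]. None of these results gives convergence of RRM for the hinge loss when data points move. The gradient of the loss then jumps, and on a finite dataset nearby models can induce mutually singular distributions.

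The closest work is that of Zhong, Liu and Liu [8], who retrain a kernel support vector machine with loss weight $C$. They define a sensitivity $\varepsilon$ through the margin violators of the retrained model, and derive a contraction when $\varepsilon C<1$. This $\varepsilon$ depends on the learner as well as on the population, so it remains unclear whether a weak response is enough. Their basic distribution map is $X=X_0-d\theta$, which their kernel experiments replace by a random search. We study its direct nonlinear extension $X=X_0-d\nabla f(X_0)$, a type of response also used experimentally in [9], and ask:

> For a given kernel and a given $C$, does a sufficiently weak response make maximum margin retraining converge on every dataset?

The answer depends on the kernel. Our contributions are as follows.

- For Matérn kernels, RRM converges globally at rate $2/e+O(d)$ for every $C$ and every base distribution (Theorem 2.1). To our knowledge, this is the first distribution-free guarantee of exact convergence for hinge-loss RRM with moving features and unrestricted $C$.
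- The worst-case rate does not vanish as $d\to0$, and $2/e$ is the best constant valid for the whole family. No data-independent bound $\varepsilon C$ on the Lipschitz constant exists (Theorem 3.1).
- For the Gaussian kernel in dimension at least two, a weak response guarantees a unique stable model exactly when $C\le1$. For $C>e$ and dimension at least three, RRM can cycle (Theorem 3.2). We also bound the size of these failures (Theorem 3.3).

Section 2 proves the convergence theorem. Section 3 analyzes worst-case datasets for both kernels. Section 4 concludes.

## 2. Performative Stability via Matérn Kernels

We first state the problem and show that the difference of two retrained models is generated near the margin. We then bound the feedback acting on such differences and deduce convergence.

### 2.1. Problem Statement

Let $P$ be any distribution on $\mathbb R^n\times\{\pm1\}$, such as the empirical distribution of a finite dataset. Let $k$ be a kernel with reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$, and write $k_z=k(\cdot,z)$. Deploying $g\in\mathcal H$ moves $x$ to $T_gx=x-d\nabla g(x)$. RRM is the iteration $f_{t+1}=G(f_t)$, where

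$$G(g)=\arg\min_{f\in\mathcal H}\ \tfrac12\|f\|^2+C\,\mathbb E_P\max\{0,\,1-yf(T_gx)\}.$$

By the usual optimality conditions [10, Chapter 5], $f=G(g)$ if and only if

$$f=C\,\mathbb E_P[\alpha\, y\,k_{T_gx}]\tag{1}$$

for a measurable $\alpha(x,y)\in[0,1]$ that equals $1$ where $yf(T_gx)<1$ and $0$ where $yf(T_gx)>1$.

We consider the Gaussian kernel $e^{-|x-x'|^2/2}$ and the Matérn kernels

$$k(x,x')=\int_0^\infty e^{-q|x-x'|^2}\,W(\mathrm dq),\qquad W(\mathrm dq)=\frac{q^{-\nu-1}e^{-1/(4q)}}{4^\nu\Gamma(\nu)}\,\mathrm dq,\qquad \nu\ge\tfrac52 .$$

Other bandwidths follow by rescaling $x$ and $d$. Throughout, $M$ and the constants in $\lesssim$ and $O(\cdot)$ depend only on $n$, $k$ and $C$, unless stated otherwise. For both kernels,

$$\|G(g)\|\le C,\qquad \|g\|_{C^2}\lesssim\|g\|,\qquad \|k_z-k_{z'}\|\lesssim|z-z'|.$$

In particular, the distribution map has Wasserstein sensitivity $O(d)$ in both cases. For a signed measure $\mu$, we write $K\mu=\int k_z\,\mu(\mathrm dz)$.

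### 2.2. Definition of the Margin Band

**Definition 2.1.** The margin band of $f$ with width $\eta$ is $\Sigma_f(\eta)=\{z:\,\big||f(z)|-1\big|\le\eta\}$.

The following comparison holds for both kernels.

**Lemma 2.1.** *Let $f=G(g)$, $f'=G(g')$, $u=f'-f$ and $v=g'-g$, and suppose that $T_g$ is a diffeomorphism. There is a signed measure $\mu$ of total variation at most $C$, carried by the moved data points $T_gx$ that lie in $\Sigma_f(M\|u\|+Md\|v\|)$, such that $\|u-K\mu\|\le Md\|v\|$ and*

$$\|u\|^2\le d\int\nabla f(z)\cdot\nabla v(T_g^{-1}z)\,\mu(\mathrm dz)+Md\|v\|\,(\|u\|+d\|v\|).\tag{2}$$

**Proof.** Let $\alpha,\alpha'$ be the multipliers in (1), and put $z=T_gx$ and $z'=z-d\nabla v(x)$. Let $\mu$ be the image of the measure $Cy(\alpha'-\alpha)P$ under $(x,y)\mapsto z$. Then $u-K\mu=C\,\mathbb E[\alpha'y(k_{z'}-k_z)]$ has norm $O(d\|v\|)$. Taylor's formula gives

$$f'(z')-f(z)=u(z)-d\nabla f(z)\cdot\nabla v(x)+O(d\|u\|\|v\|+d^2\|v\|^2).\tag{3}$$

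If $\alpha'\ne\alpha$, then $1$ lies between $yf(z)$ and $yf'(z')$. These differ by $O(\|u\|+d\|v\|)$, which locates $\mu$ in the band.

Moreover, $(\alpha'-\alpha)\,y\,(f'(z')-f(z))\le0$ pointwise. Integrate this inequality and insert (3). Since $\int u\,\mathrm d\mu=\langle u,K\mu\rangle=\|u\|^2+O(d\|u\|\|v\|)$, we obtain (2). ∎

### 2.3. Sensitivity on the Margin Band

Fix a Matérn kernel, and set $s=\nu+n/2$ and $N=\lfloor s\rfloor+1$. The Fourier transform of the kernel is proportional to $(1+|\omega|^2)^{-s}$. Hence $\mathcal H$ is the Sobolev space $H^s(\mathbb R^n)$, and

$$\|K\mu\|^2\asymp\int|\hat\mu(\omega)|^2(1+|\omega|^2)^{-s}\,\mathrm d\omega.\tag{4}$$

Since $N+1<2s-n/2$, all $K\mu$ with total variation at most $C$ lie in one closed ball $\mathcal F$ of $H^{N+1}$. Thus $G(\mathcal H)\subset\mathcal F$. The set $\mathcal F$ is also closed in $\mathcal H$.

We use two standard facts, valid for $N>n/2+1$. First, $H^N$ is closed under multiplication. Second, inversion of diffeomorphisms in $\mathrm{id}+H^N$ is continuous, and so is composition of $H^N$ functions with them [11, Theorem 1.1]. Continuity at the identity and linearity in $\varphi$ give, for small $d$,

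$$\|\varphi\circ T_f^{-1}\|_{H^N}\lesssim\|\varphi\|_{H^N}\qquad(f\in\mathcal F).\tag{5}$$

The integral in (2) costs one derivative of $v$, which the factor $d$ cannot pay for at high frequencies. The margin repairs this loss, because $\nabla f(z)\cdot(z-z')=O(|z-z'|^2)$ on a level set of $f$. This is the classical cancellation in the double layer potential [12, Chapter 3]. To obtain the constant, we combine it with the Gaussian symmetrization used for the sharp Gårding inequality [13].

**Lemma 2.2.** *Let $d$ be sufficiently small, $f\in\mathcal F$ and $\eta>0$. Let $\mu,\mu'$ be signed measures on $\Sigma_f(\eta)$ of total variation at most $C$, and put*

$$B_f(\mu,\mu')=d\int\nabla f(z)\cdot(\nabla K\mu')(T_f^{-1}z)\,\mu(\mathrm dz).$$

*Then*

$$|B_f(\mu,\mu')|\le\Big(\frac2e+Md\Big)\|K\mu\|\|K\mu'\|+Md\,\eta\,\big(\eta+\|K\mu\|+\|K\mu'\|\big).$$

**Proof.** The trivial bound $|B_f|\lesssim d\|K\mu'\|$ settles the case $\eta\ge1/2$, so assume $\eta<1/2$.

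Put $p=d\nabla f$ and $h(z)=T_f^{-1}z-z$, so that $h(z)=p(z+h(z))$. By (5) and the Lipschitz bound on $p$,

$$\|p\|_{H^N}+\|h\|_{H^N}\lesssim d,\qquad |h(z)-p(z)|\lesssim d\,|p(z)|.\tag{6}$$

Fix $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$ and $\psi(\tau)=\tau\mp1$ for $|\tau\mp1|\le1/2$. Then $F=\psi\circ f$ is bounded in $H^N$. On the band, $|F|\le\eta$ and $\nabla F=\nabla f$.

For $q>0$, set

$$\ell=q^{-1/2},\qquad \mathsf p=p(z)/\ell,\qquad \mathsf h=h(z)/\ell,\qquad \mathsf w=(z-z')/\ell .$$

Then $B_f=\int B_q\,W(\mathrm dq)$, where

$$B_q=\iint b_q\,\mu(\mathrm dz)\mu'(\mathrm dz'),\qquad b_q=-2\,\mathsf p\cdot(\mathsf w+\mathsf h)\,e^{-|\mathsf w+\mathsf h|^2}.$$

*Step 1: extreme scales.* Since $|b_q|\lesssim d\sqrt q$, the range $q>1/\eta$ contributes $O(d\eta^{\nu-1/2})=O(d\eta^2)$.

Let $K_0$ be the part of $K$ with $q\le1$. Its Fourier multiplier is $O(e^{-|\omega|^2/4})$, so $\|K_0\mu'\|_{H^{N+1}}\lesssim\|K\mu'\|$ by (4). By (5) and (6), the function $p\cdot(\nabla K_0\mu')\circ T_f^{-1}$ has norm $O(d\|K\mu'\|)$ in $\mathcal H$. This range therefore contributes $O(d\|K\mu\|\|K\mu'\|)$.

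From now on, $1<q\le1/\eta$.

*Step 2: local norms.* Cover $\mathbb R^n$ by the cubes $Q_j=\ell(j+(-1,1)^n)$, $j\in\mathbb Z^n$. Take a smooth subordinate partition of unity $\chi_j=\chi(\cdot/\ell-j)$. For a function on $Q_j$, let $\|\cdot\|_j$ be the norm of its rescaling to $(-1,1)^n$ as a multiplication operator on $H^N((-1,1)^n)$. This norm is submultiplicative and equivalent to the rescaled $H^N$ norm. Define

$$m_j(\mu)=\sup_{\|\varphi\|_j\le1}\Big|\int\chi_j\varphi\,\mathrm d\mu\Big|,\qquad[\mu]_q^2=\sum_jm_j(\mu)^2 .$$

The quantity $[\mu]_q$ is at most a constant times the total variation of $\mu$. By bounded overlap of the cubes, it is also at most a constant times the $H^{-N}$ norm of the image of $\mu$ under $z\mapsto z/\ell$. That is,

$$[\mu]_q^2\lesssim q^{-n/2}\int|\hat\mu(\omega)|^2(1+|\omega|^2/q)^{-N}\mathrm d\omega .$$

As $N>s$, we have $\int_1^\infty q^{-s-1}(1+|\omega|^2/q)^{-N}\mathrm dq\lesssim(1+|\omega|^2)^{-s}$. With (4), this gives

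$$\int_1^\infty[\mu]_q^2\,W(\mathrm dq)\lesssim\|K\mu\|^2.\tag{7}$$

For $E$ on $Q_j\times Q_l$, let $\|E\|_{jl}$ be the infimum of $\sum_i\|\varphi_i\|_j\|\varphi_i'\|_l$ over representations $E=\sum_i\varphi_i(z)\varphi'_i(z')$. This is a unital Banach algebra norm, so $\|e^E\|_{jl}\le e^{\|E\|_{jl}}$. Also,

$$\Big|\iint\chi_j(z)\chi_l(z')E\,\mathrm d\mu\,\mathrm d\mu'\Big|\le\|E\|_{jl}\,m_j(\mu)\,m_l(\mu').\tag{8}$$

Taylor's estimate holds in these norms. Let $i\in\{1,2\}$, and let $\mathcal R$ be $\varphi\in H^N$ minus its Taylor polynomial of degree $i-1$ at a point of $Q_j$. Then

$$\|\mathcal R\|_j\lesssim\ell^i\|\varphi\|_{H^N}.\tag{9}$$

Indeed, the supremum of $\mathcal R$ obeys this bound by Sobolev embedding. Its rescaled derivatives of order $N$ have $L^2$ norm $O(\ell^{N-n/2}\|\varphi\|_{H^N})$, and $N-n/2>2$. These two quantities control the $H^N$ norm on a cube.

*Step 3: cancellation.* Only cubes meeting the band matter. In each of them choose a point $z_j$ of the band. Put

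$$\mathsf p_j=p(z_j)/\ell,\qquad D=|j-l|,\qquad\Lambda=1+D^2+|\mathsf p_j|^2 .$$

In this step, $O(\cdot)$ refers to $\|\cdot\|_{jl}$. By (6) and (9),

$$\mathsf w=j-l+O(1),\qquad\mathsf p=\mathsf p_j+O(d),\qquad\mathsf h=\mathsf p_j+O(d\sqrt\Lambda).$$

Let $\mathsf F=dqF$ and $\Delta=\mathsf F(z)-\mathsf F(z')$. On the band, $|\mathsf F|\le dq\eta\le1$. By (9),

$$\mathsf F(z)=\mathsf F(z_j)+\mathsf p_j\cdot(z-z_j)/\ell+O(d),$$

and likewise for $\mathsf F(z')$ at $z_l$. The $C^2$ bounds on $f$ and $F$ give

$$\mathsf p_l=\mathsf p_j+O(d(1+D)),\qquad \mathsf F(z_j)-\mathsf F(z_l)=\mathsf p_j\cdot(z_j-z_l)/\ell+O(d(1+D^2)).$$

Consequently $\Delta=O(\sqrt\Lambda)$ and $\mathsf p_j\cdot\mathsf w=\Delta+O(d\Lambda)$. Substituting into $b_q$, we find

$$b_q=-2\big(|\mathsf p_j|^2+\Delta+O(d\Lambda)\big)\,e^{-|\mathsf w|^2-|\mathsf p_j|^2}\,e^{-X},\qquad X=2\Delta+O(d\Lambda).$$

Write $e^{-X}=1-X\int_0^1e^{-\tau X}\mathrm d\tau$. For $0\le\tau\le1$ and small $d$,

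$$\big\|e^{-|\mathsf w|^2-|\mathsf p_j|^2-\tau X}\big\|_{jl}\le e^{-\Lambda+M\sqrt\Lambda+Md\Lambda}\lesssim e^{-\Lambda/2}.$$

With $\Phi(a)=2|a|^2e^{-|a|^2}$, we conclude that

$$b_q=-\Phi(\mathsf p_j)e^{-|\mathsf w|^2}+\Delta E_1+dE_2,\qquad\|E_1\|_{jl}+\|E_2\|_{jl}\lesssim e^{-D^2/4}.\tag{10}$$

*Step 4: the leading term.* Let $g_\xi(z)=e^{-2q|z-\xi|^2}$ and $c_q=(4q/\pi)^{n/2}$. Then $e^{-|\mathsf w|^2}=c_q\int g_\xi(z)g_\xi(z')\,\mathrm d\xi$. Define

$$\tilde b_q(z,z')=-c_q\int\Phi\big(p(\xi)/\ell\big)\,g_\xi(z)g_\xi(z')\,\mathrm d\xi .$$

The function $\Phi$ is Lipschitz, so $|\Phi(p(\xi)/\ell)-\Phi(\mathsf p_j)|\lesssim d|\xi-z_j|/\ell$. Also $\|g_\xi\|_j\lesssim e^{-q|z_j-\xi|^2}$. Integrating in $\xi$ gives

$$\big\|\tilde b_q+\Phi(\mathsf p_j)e^{-|\mathsf w|^2}\big\|_{jl}\lesssim d\,e^{-D^2/4}.$$

We may therefore replace the leading term of (10) by $\tilde b_q$, which does not depend on the cubes. Since $0\le\Phi\le2/e$, the Cauchy–Schwarz inequality in $\xi$ yields

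$$\Big|\iint\tilde b_q\,\mathrm d\mu\,\mathrm d\mu'\Big|\le\frac2e\,\mathcal N_q(\mu)\mathcal N_q(\mu'),\qquad\mathcal N_q(\mu)^2=\iint e^{-q|z-z'|^2}\mathrm d\mu\,\mathrm d\mu .$$

*Step 5: summation.* Sum (8) over $j,l$ using Young's inequality. For the term $\Delta E_1$, absorb $\mathsf F$ into the measures, noting that $[\mathsf F\mu]_q+[\mathsf F\mu']_q\lesssim dq\eta$. This gives

$$|B_q|\le\frac2e\,\mathcal N_q(\mu)\mathcal N_q(\mu')+Md\,[\mu]_q[\mu']_q+Mdq\eta\,([\mu]_q+[\mu']_q).$$

Integrate against $W$ and apply Cauchy–Schwarz. The lemma follows from (7), the identity $\int\mathcal N_q(\mu)^2\,W(\mathrm dq)=\|K\mu\|^2$, and $\int q^2\,W(\mathrm dq)<\infty$. ∎

### 2.4. Performative Stability of Matérn Retraining

Lemma 2.2 applies only when the deployed models were themselves produced by retraining. We therefore track two steps of RRM at once.

**Theorem 2.1.** *Fix $n\ge1$, $\nu\ge5/2$ and $C>0$. There are $d_0,M_0>0$, depending only on these parameters, such that for every $d\le d_0$ and every distribution $P$:*

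1. *there is exactly one performatively stable model $f_{PS}$;*
2. *for every $f_0\in\mathcal H$ and $t\ge1$,*

$$\|f_t-f_{PS}\|\le15\,C\kappa^t,\qquad\kappa=\frac2e+M_0d\le\frac34 .$$

**Proof.** Take two RRM segments $(g_0,g_1,g_2)$ and $(g'_0,g'_1,g'_2)$ in $\mathcal F$. Put $\delta_i=\|g_i'-g_i\|$ and $S=\delta_0+\delta_1+\delta_2$, and suppose that $\|g_2-g_1\|\le\delta_1$.

Apply Lemma 2.1 to $(g_0,g_0')$ and to $(g_1,g_1')$, obtaining measures $\mu'$ and $\mu$. Both are carried by $\Sigma_{g_1}(MS)$, and

$$\|g_1'-g_1-K\mu'\|+\|g_2'-g_2-K\mu\|\lesssim dS.$$

In (2) for the second pair, replace $\nabla g_2$ by $\nabla g_1$ and $g_1'-g_1$ by $K\mu'$. The first replacement costs $O(dS^2)$.

For the second, let $E=g_1'-g_1-K\mu'$. By the proof of Lemma 2.1, $E=C\,\mathbb E[\alpha'y(k_{z'}-k_z)]$ with $|z'-z|\lesssim d\delta_0$. Hence

$$|\hat E(\omega)|\lesssim d\delta_0\,|\omega|\,(1+|\omega|^2)^{-s},$$

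and $\nu>2$ gives $\|\nabla E\|_{H^s}\lesssim d\delta_0$. Interpolating (5) with its $L^2$ analogue shows that (5) also holds in $H^s$, which is an algebra. The second replacement therefore costs at most

$$d\,\big\|\nabla g_1\cdot(\nabla E)\circ T_{g_1}^{-1}\big\|\,\|K\mu\|\lesssim d^2S^2 .$$

Lemma 2.2 now gives

$$\delta_2^2\le B_{g_1}(\mu,\mu')+MdS^2\le\tfrac2e\,\delta_1\delta_2+M'dS^2.$$

For small $d$, the arithmetic–geometric mean inequality turns this into

$$\delta_2^2\le\big((2/e)^2+Md\big)\delta_1^2+Md\,\delta_0^2.\tag{11}$$

The constant trajectories at two stable models satisfy our supposition. For them $\delta_0=\delta_1=\delta_2$, so (11) proves uniqueness.

A trajectory and its shift by one step also satisfy the supposition. Choose $M_0$ so that $\kappa^2\ge(2/e)^2+Md+Md/\kappa^2$, and then $d_0$ so that $\kappa\le3/4$. Starting from $\|f_{t+1}-f_t\|\le2C$ for $t=1,2$, induction in (11) gives $\|f_{t+1}-f_t\|\le2C\kappa^{t-2}$ for all $t\ge1$.

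Thus $f_t$ converges to some $f_{PS}\in\mathcal F$, with error at most $8C\kappa^{t-2}\le15C\kappa^t$. Finally, (2) gives $\|G(g')-G(g)\|^2\lesssim d\|g'-g\|$ on $\mathcal F$, so $G(f_{PS})=f_{PS}$. ∎

For a finite population, neither the threshold nor the rate depends on the number of points, their separation, or the conditioning of the Gram matrix.

## 3. Worst-Case Evaluations

We now analyze both kernels on synthetic datasets supported on or near circles. Below, $I_m$ is the modified Bessel function, and $\mathbf e_j$ is the unit vector at angle $\pi j/m$ in the first coordinate plane, for $0\le j<2m$. The Fourier series of $e^{v\cos\vartheta}$ gives

$$\frac1{2m}\sum_j(-1)^je^{v\cos(\vartheta-\pi j/m)}=2\sum_{l\ge1\text{ odd}}I_{lm}(v)\cos(lm\vartheta).\tag{12}$$

### 3.1. Matérn Kernels on a Polygon

Let $U$ have the Gamma distribution with shape $\nu+\frac12$ and unit scale. Let $Z$ be an independent positive odd integer with $\Pr(Z=l)\propto l^{-2\nu-1}$. Define

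$$\gamma_\nu=\mathbb E[2Ye^{-Y}],\qquad Y=\nu Z^2/U.$$

Then $0<\gamma_\nu<2/e$. As $\nu\to\infty$, we have $Y\to1$ in probability, so $\gamma_\nu\to2/e$.

**Theorem 3.1.** *Let $n\ge2$, $\nu\ge5/2$ and $C>1$.*

1. *As $d\to0$, there are finite datasets and initial models with $\liminf_t\|f_t-f_{PS}\|^{1/t}\ge\gamma_\nu-o(1)$.*
2. *For each sufficiently small $d>0$, the local Lipschitz constant of $G$ at $f_{PS}$ is unbounded over finite datasets.*

**Proof.** Put $A_\pm(\rho,r)=\frac1{2m}\sum_j(\pm1)^jk(\rho\mathbf e_0,r\mathbf e_j)$. Fix $r>0$ so small that $k>1/C$ at distances up to $2r$. Then $a=1/A_+(r,r)$ lies in $(0,C)$.

The function $f_*=\frac a{2m}\sum_jk_{r\mathbf e_j}$ equals $1$ at each $r\mathbf e_j$. Its radial derivative there is $\beta_m=a\,\partial_1A_+(r,r)$, which tends to some $\beta<0$ as $m\to\infty$. Choose $\rho$ with $r=\rho-da\,\partial_1A_+(\rho,r)$, so that $\rho-r=d\beta_m+O(d^2)$. The dataset consists of the points $\rho\mathbf e_j$ with label $+1$. By (1), $f_*=f_{PS}$.

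Suppose that the moved points have radii $r_0$ and $r_1$, for even and odd $j$, both near $r$. Their interpolant of the value $1$ still has coefficients in $(0,C)$, so it is the retrained model. By reflection symmetry, the next response is again radial. Thus RRM acts locally as a $C^1$ map of $(r_0,r_1)$ that commutes with swapping the coordinates.

Perturb the radii by $(\pm1)^j\dot r$ and the coefficients by $(\pm1)^j\dot a$. Interpolation requires

$$\dot a\,A_\pm(r,r)+\dot r\,\big(a\,\partial_2A_\pm(r,r)+\beta_m\big)=0.$$

The two eigenvalues of the map are therefore

$$\lambda_\pm=d\big(\beta_m+a\,\partial_2A_\pm(r,r)\big)\frac{\partial_1A_\pm(\rho,r)}{A_\pm(r,r)}-da\,\partial_1\partial_2A_\pm(\rho,r).\tag{13}$$

Here $\lambda_+=O(d)$, and the last term is $O(d)$ for both signs. Also $\partial_2A_-(r,r)\to0$ as $m\to\infty$, because it is an alternating Riemann sum of a continuous function.

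To evaluate $A_-$, substitute $v=2q\rho r$ in the mixture and use (12). For a constant $c_m>0$ independent of $\rho$ and $r$,

$$A_-(\rho,r)=c_m(\rho r)^\nu\,\mathbb E\exp\Big(-\frac{m^2(\rho-r)^2}{4\rho rV_m}-\frac{\rho rV_m}{m^2}\Big).\tag{14}$$

Here $V_m=m^2/(2v)$, where $v$ has density proportional to $v^{-\nu-1}e^{-v}\sum_{l\text{ odd}}I_{lm}(v)$. Poisson's integral for $I_m$ and the beta integral give, for $0<b<m$,

$$\int_0^\infty v^{-b-1}e^{-v}I_m(v)\,\mathrm dv=\frac{2^b\,\Gamma(b+\frac12)\,\Gamma(m-b)}{\sqrt\pi\,\Gamma(m+b+1)}.$$

It follows that $\mathbb EV_m^b\to\mathbb E(U/Z^2)^b$ for $|b|\le2$. Hence $V_m\to U/Z^2$ in distribution.

*Part 1.* Let $d\to0$ and choose $m$ with $md|\beta|/r\to2\sqrt\nu$. Differentiate (14) and use the boundedness of $ye^{-y}$. Then (13) gives

$$\lim\lambda_-=\lim\frac{(\rho-r)\,\partial_1A_-(\rho,r)}{A_-(r,r)}=-\gamma_\nu .$$

Thus $(r,r)$ is attracting. Near it, each step multiplies $r_0-r_1$ by $\lambda_-+o(1)$, since the diagonal is invariant. Start nearby with $r_0\ne r_1$. The difference of the radii induced by $f_t$ is $O(\|f_t-f_{PS}\|)$, which proves the claim.

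*Part 2.* Fix $d$ and let $m\to\infty$. Put $w=\frac1{2m}\sum_j(-1)^j\partial_\rho k_{\rho\mathbf e_j}$. By (14),

$$\|w\|^2=\partial_1\partial_2A_-(\rho,\rho)\asymp c_mm^2,\qquad A_-(r,r)\asymp c_m.$$

Deploying $f_*+\tau w$ gives the radii $r-(-1)^j\tau d\|w\|^2$. By interpolation, the derivative $u$ of the retrained model at $\tau=0$ satisfies $u(r\mathbf e_j)=(-1)^jd\beta_m\|w\|^2$. Pairing $u$ with $\frac1{2m}\sum_j(-1)^jk_{r\mathbf e_j}$ gives

$$d|\beta_m|\|w\|^2\le\|u\|\,A_-(r,r)^{1/2}.$$

Hence $\|u\|/\|w\|\gtrsim dm\to\infty$. ∎

### 3.2. The Gaussian Kernel on Circles

For the Gaussian kernel we use the following description of $\mathcal H$ [14]:

$$g(x)=e^{-|x|^2/2}\sum_\alpha g_\alpha x^\alpha,\qquad\|g\|^2=\sum_\alpha\alpha!\,g_\alpha^2 .\tag{15}$$

We also have $|\nabla g|\le\|g\|$, $\|k_z-k_{z'}\|\le|z-z'|$ and $\|\nabla^2k_z\|_{\rm op}\le1$.

**Theorem 3.2.** *Let $k$ be Gaussian and $0<d<1/C$.*

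1. *If $C\le1$, then $G$ is a contraction for every $P$.*
2. *If $C>1$ and $n\ge2$, some finite dataset has two distinct, locally attracting stable models.*
3. *If $C>e$ and $n\ge3$, some finite dataset has a locally attracting cycle of period two. On it, RRM fails to converge from a nonempty open set of initial models.*

**Proof.** If $C\le1$, then $\alpha\equiv1$ satisfies (1). So $G(g)=C\,\mathbb E[yk_{T_gx}]$, which is $dC$-Lipschitz.

We prove Parts 2 and 3 together, with $\sigma=+1$ for Part 2 and $\sigma=-1$ for Part 3. We seek $f_+\ne f_-$ with $G(f_{\pm\sigma})=f_\pm$. Points are described by their radius and angle in the first coordinate plane, and their height in the remaining coordinates. Scalar heights lie along the third axis.

*Step 1: a background model.* Let $\pi_R$ be uniform on the circle of radius $R$ at height $0$, and put $\bar f=-AK\pi_R$. At radius $\rho$ and height $\zeta$,

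$$\bar f=-A\varphi(\rho)e^{-|\zeta|^2/2},\qquad\varphi(\rho)=e^{-(R^2+\rho^2)/2}I_0(R\rho).$$

We have $\varphi'/\varphi=-\rho+RI_1(R\rho)/I_0(R\rho)$. The product formula for $I_0$ shows that $I_1(v)/(vI_0(v))$ decreases strictly from $1/2$. Moreover, $I_1<I_0$. Thus $\varphi'$ is positive on $(0,\rho_*)$ and negative on $(\rho_*,\infty)$ for some $\rho_*<R$. Also, $\rho_*>0$ exactly when $R>\sqrt2$.

Choose $R>0$ with $1/\varphi(0)=e^{R^2/2}<C$, and then $A$ with

$$1/\varphi(\rho_*)<A<\min\{C,\,1/\varphi(R)\}.$$

In Part 3 we also require $R>\sqrt2$ and $A<1/\varphi(0)$, which is possible because $C>e$.

Now $\bar f>-1$ on the circle, and $\bar f(z_*)<-1$ at some point $z_*$. At every small height, the level set $\{\bar f=-1\}$ has an *outer* point of radius greater than $\rho_*$, where $\partial_\rho\bar f>0$. In Part 3 it also has an *inner* point of radius in $(0,\rho_*)$.

Since $dA<1$, the map $T=T_{\bar f}$ is a diffeomorphism. It preserves angles and acts by

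$$(\rho,\zeta)\mapsto\Big(\rho+dA\varphi'(\rho)e^{-|\zeta|^2/2},\ \ \zeta\big(1-dA\varphi(\rho)e^{-|\zeta|^2/2}\big)\Big).$$

The first coordinate increases with $\rho$ and fixes $0$ and $\rho_*$. Hence $T^{-1}$ strictly increases outer radii, strictly decreases inner radii, and strictly increases positive heights.

Let $P_0$ be the image of $\pi_R$ under $T^{-1}$. The map $g\mapsto-A\int k_{T_gx}\,\mathrm dP_0$ fixes $\bar f$. Its derivative $J$ there satisfies

$$\langle Jg,g'\rangle=Ad\int\nabla g(x)\cdot\nabla g'(Tx)\,\mathrm dP_0,\qquad\|J\|\le Ad<1.\tag{16}$$

*Step 2: a sufficient sign condition.* Take finitely many points $z_i$ with $\bar f(z_i)=-1$ and $\nabla\bar f(z_i)\ne0$, and real numbers $c_i$. Put

$$x_i=T^{-1}z_i,\qquad w=\sum_ic_ik_{z_i},\qquad u=(I-\sigma J)^{-1}w.$$

We claim that it suffices to have, for all $i$,

$$c_iL_i<0,\qquad\text{where }L_i=u(z_i)-\sigma d\,\nabla\bar f(z_i)\cdot\nabla u(x_i).\tag{17}$$

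For vectors $b_i$ and small $\eta>0$, consider the pair of equations

$$f_\pm=-A\int k_{T_{f_{\pm\sigma}}x}\,\mathrm dP_0+\eta\sum_i(-|c_i|\pm c_i)\,k_{T_{f_{\pm\sigma}}(x_i+\eta b_i)}.\tag{18}$$

By (16) and the implicit function theorem, they have a solution

$$f_\pm=\bar f+\eta(v\pm u)+o(\eta),\qquad v=-(I-J)^{-1}\sum_i|c_i|k_{z_i}.$$

Here $v$ does not depend on the $b_i$. Condition (17) forces $u\ne0$, so $f_+\ne f_-$. Choose $b_i$ so that

$$v(z_i)-d\nabla\bar f(z_i)\cdot\nabla v(x_i)+\nabla\bar f(z_i)\cdot DT(x_i)b_i=0 .$$

Then $f_\pm\big(T_{f_{\pm\sigma}}(x_i+\eta b_i)\big)=-1\pm\eta L_i+o(\eta)$.

Let $P$ give label $-1$ to all points. It puts mass $A/C$ on $P_0$, mass $2\eta|c_i|/C$ at $x_i+\eta b_i$, and the remaining mass at $T^{-1}z_*$.

When $f_{\pm\sigma}$ is deployed and $f_\pm$ is evaluated, the background circle violates the margin and the last point does not. By (17), point $i$ violates it exactly when $\pm c_i<0$. Hence (18) is the optimality condition (1).

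All these margin inequalities are strict. They persist when $f_+$ and $f_-$ vary in disjoint closed balls of some radius $\delta$. Let $E_\pm$ be the corresponding sets of violators, and let $P'$ be the empirical distribution of a large sample from $P$. The map

$$g\mapsto C\int_{E_\pm}yk_{T_gx}\,\mathrm dP'$$

is $dC$-Lipschitz. By the law of large numbers, we may assume that it sends $f_{\pm\sigma}$ within $(1-dC)\delta$ of $f_\pm$. It then maps the ball around $f_{\pm\sigma}$ into the ball around $f_\pm$, and by (1) it is the retraining map for $P'$ there. Banach's theorem gives the two attracting fixed points, or the attracting cycle. The same argument allows a small fraction of positive examples to be added, since $\bar f<0$.

*Step 3: alternating rings.* Place $2m$ points $z_j$ at radius $r$, height $\xi$ and angles $\pi j/m$. Define

$$w^{r,\xi}=\frac{2^mm!\,e^{r^2/2}}{4m\,r^m}\sum_j(-1)^jk_{z_j}.$$

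Evaluate this function at angle $0$, fixed radius $\rho>0$ and height $\zeta$. By (12) and the power series of $I_m$, as $m\to\infty$,

$$w^{r,\xi}=\rho^me^{-\rho^2/2}e^{-(\zeta-\xi)^2/2}(1+o(1)),\qquad\nabla w^{r,\xi}=\frac m\rho\,w^{r,\xi}\,(\mathbf e_0+o(1)).\tag{19}$$

Let $w$ be a fixed combination of at most two such functions. It lies in the closed subspace $\mathcal H_m$ of functions that change sign under rotation by $\pi/m$. The operator $J$ preserves $\mathcal H_m$, so $u\in\mathcal H_m$, and (17) need only be checked at angle $0$.

For $g\in\mathcal H_m$, the coefficients in (15) vanish in degrees below $m$. By Cauchy–Schwarz and Cauchy's estimate, on a fixed compact set,

$$|g|+|\nabla g|\le\epsilon_m\|g\|,\qquad\epsilon_m=B^m/\sqrt{m!},$$

with $B$ independent of $m$. Enlarging $B$ if necessary, we get $\|J|_{\mathcal H_m}\|\le\epsilon_m^2$ from (16), and $\|w\|\le\epsilon_m\sum_i|c_i|\le\epsilon_mB^mm!$. On that compact set, for large $m$,

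$$|u-w|+|\nabla(u-w)|\le2\epsilon_m^4B^mm!=2B^{5m}/m! .$$

This is negligible against (19), so we may check (17) with $w$ in place of $u$.

*Step 4: choosing the rings.* Let $(r_1,\xi_1)$ be an outer point, with preimage $(\rho_1,\zeta_1)$. Since $\rho_1>r_1$, the gradient term of (17) dominates there, by (19).

For Part 2, take $\xi_1=0$ and $w=w^{r_1,0}$. At angle $0$ the coefficient is positive, and $L<0$ because $\partial_\rho\bar f>0$. This proves (17).

For Part 3, take a small $\xi_1>0$ and an inner point $(r_2,\xi_2)$ with $\xi_1<\xi_2<\zeta_1$. Its preimage has smaller radius, so the value term of (17) dominates there. Take $w=w^{r_1,\xi_1}-\lambda w^{r_2,\xi_2}$ with $\lambda>0$. Up to positive factors, the values of $L$ at the outer and inner points tend to

$$e^{-(\zeta_1-\xi_1)^2/2}-\lambda e^{-(\zeta_1-\xi_2)^2/2}\qquad\text{and}\qquad e^{-(\xi_2-\xi_1)^2/2}-\lambda .$$

We need the first to be negative and the second positive. Such a $\lambda$ exists because

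$$(\zeta_1-\xi_1)^2>(\zeta_1-\xi_2)^2+(\xi_2-\xi_1)^2.\qquad∎$$

For $C\le1$, the machine is just a weighted difference of kernel class means. Thus the Gaussian guarantee fails as soon as $C$ is large enough for the kink of the hinge loss to matter.

### 3.3. Parameter Sensitivity Analysis

Finally, we bound the size of the Gaussian failures in terms of $d$. They would be very hard to observe in a simulation with a weak response.

**Theorem 3.3.** *Let $k$ be Gaussian, and suppose that $|x|\le R_0$ almost surely under $P$. There are $c,d_0>0$, depending only on $n,C,R_0$, such that for $d\le d_0$ any two RRM trajectories satisfy*

$$\|f_t-f'_{t'}\|\le\max\big\{4C\,2^{-t},\ d^{\,c\log\log(1/d)}\big\}\qquad(t'\ge t\ge1).$$

**Proof.** Constants may now depend on $R_0$. Use the notation of Lemma 2.1, with $\|g\|,\|g'\|\le C$. Put $R^2=\log(1/d)/(40n)$, and let $\mathbb D_R\subset\mathbb C^n$ be the polydisc of radius $R$.

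By (15), each $\varphi\in\mathcal H$ is entire, with $|\varphi(\zeta)|\le e^{|\zeta|^2}\|\varphi\|$. Its first two derivatives on $\mathbb D_{2R}$ are therefore $O(e^{9nR^2}\|\varphi\|)$. Since $de^{9nR^2}\to0$, iterating $x\mapsto\zeta+d\nabla g(x)$ extends $T_g^{-1}$ to a holomorphic map $\mathbb D_R\to\mathbb D_{2R}$. Consequently

$$\Xi(\zeta)=e^{\zeta\cdot\zeta/2}\,d\,\nabla f(\zeta)\cdot\nabla v(T_g^{-1}\zeta)$$

is holomorphic on $\mathbb D_R$ and bounded by $Mde^{19nR^2}\|v\|$. Its Taylor coefficients satisfy

$$|\Xi_\alpha|\le M\sqrt d\,e^{-nR^2}R^{-|\alpha|}\|v\|.$$

Split the integrand $e^{-|z|^2/2}\Xi(z)$ of (2) at degree $R^2$. The lower part has at most $e^{nR^2}$ terms, each with $\alpha!\le R^{2|\alpha|}$. By (15), its norm in $\mathcal H$ is $O(\sqrt d\,\|v\|)$. On $|z|\le R_0+1$, which contains the moved data, the upper part is $O(\epsilon\|v\|)$, where $\epsilon=(2(R_0+1)/R)^{R^2}$.

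Bound the integral of the lower part using $\|K\mu\|$, and that of the upper part using the total variation of $\mu$. Then

$$\|u\|^2\le M\sqrt d\,\|v\|(\|u\|+\|v\|)+M\epsilon\|v\|.$$

For small $d$, this implies $\|u\|\le\max\{\|v\|/2,\,4M\epsilon\}$. Iterate from an initial distance of at most $2C$, and note that $\log(1/\epsilon)\asymp\log(1/d)\log\log(1/d)$. ∎

## 4. Conclusion

Under weak gradient responses, the kernel decides whether maximum margin retraining is stable on every dataset. Matérn kernels give a unique stable model and global convergence at rate $2/e+O(d)$, even though retraining need not be a contraction. The Gaussian kernel admits multiple stable models and cycles at arbitrarily small response strengths, although their size is smaller than every power of $d$.

The threshold $d_0$ in Theorem 2.1 is not explicit and may depend on the dimension. Our results concern the explicit gradient step and a fixed base population. They leave open exact best responses, the random search of [8], Matérn smoothness below $5/2$, and Gaussian cycles in the plane.
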